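# A SHORT PROOF OF THE LIMIT LAW FOR THE MAXIMUM LIKELIHOOD ESTIMATOR OF A MONOTONE FAILURE RATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** This paper concerns the maximum likelihood estimator (MLE) $\hat r_n$ of a monotone failure rate $r$, computed from $n$ independent lifetimes with distribution function $F$ and density $f$. Suppose that $0<F(\xi)<1$, that $r(\xi)>0$, and that $r$ has a non-zero derivative at $\xi$. Prakasa Rao [14] proved that

$$n^{1/3}\left\{\frac{|r'(\xi)|}{2f(\xi)r^4(\xi)}\right\}^{-1/3}\left\{\frac1{\hat r_n(\xi)}-\frac1{r(\xi)}\right\}$$

converges in distribution to $2Z$, where $Z$ is the point at which a two-sided Wiener process minus $t^2$ is largest. We shall give a short proof under these hypotheses, for both increasing and decreasing failure rates.

The estimator is due to Grenander [6] and to Marshall and Proschan [12]. The proof in [14] expands the spacings of the sample, using a bound on $f'$ in a neighborhood of $\xi$. It then proves weak convergence by characteristic functions and fourth moments, and it refers to [13] for the localization and for the last step. Most later treatments start from the inversion introduced by Groeneboom [7], which replaces the estimator by the location of a maximum. They study that location by strong approximation or by the empirical process methods of Kim and Pollard [10]. See Huang and Wellner [9] for censored data, and Durot and Lopuhaä [5] for a survey. General limit theorems for estimators of this kind have been given by Leurgans [11], Anevski and Hössjer [1], and Westling and Carone [18]. The theorem in [18] covers the present estimator once one has verified convergence of a local process, a bound on its expected modulus of continuity, and uniform consistency of the processes from which the estimator is built.

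Our proof rests on an exact factorization. The normalized spacings have the form $\theta_jE_j$, where the $E_j$ are independent exponential variables and $\theta_j$ is a random *monotone* sequence. The $\theta_j$ depend on the $E_j$, but monotonicity allows us to take them out of sums for each sample separately. One comparison then localizes the problem, and one summation by parts reduces the local problem to Donsker's theorem for independent, identically distributed variables. No preliminary consistency result, entropy bound, peeling argument or strong approximation is required, and $r$ is differentiated only at $\xi$.

The ingredients are known. The factorization occurs in the theory of spacings and of tests for monotone failure rate; see Pyke [16] and Proschan and Pyke [15]. A comparison with exponential spacings is also used in [14]. The inversion is Groeneboom's. Controlling the averages in a max–min formula by monotonicity and a maximal inequality is familiar in isotonic regression; see Wright [19] and Zhang [20]. Our contribution is to apply these devices directly to the random factors $\theta_j$, so that the expansions of [14] and the general theorems both become unnecessary.

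Section 2 lists the classical results that we use, and Section 3 describes the estimator. The factorization is obtained in Section 4 and the limit argument is given in Section 5. The theorems for increasing and decreasing failure rates follow in Sections 6 and 7.

**2. Definitions and classical results.** Let $F$ have density $f$, with $F(0)=0$. Where $F(y)<1$, put

$$r(y)=\frac{f(y)}{1-F(y)},\qquad R(y)=-\log(1-F(y))=\int_0^y r(t)\,dt .$$

We call $F$ an IFR distribution if $r$ is nondecreasing, and a DFR distribution if $r$ is nonincreasing on $(0,\infty)$. Let $X_1<\dots<X_n$ be the ordered sample, let $X_0=0$, and let $F_n$ be the empirical distribution function. The integer part of $t$ is written $[t]$. For $l\le0$, the symbol $\sum_{j=0}^{l-1}$ stands for $-\sum_{j=l}^{-1}$, an empty sum being zero.

We shall use the following five facts. In (iii) and (iv), the $E_j$ are independent standard exponential variables and $c>0$.

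(i) *Rényi's representation* [17]. The $R(X_j)$, $1\le j\le n$, are standard exponential order statistics. Hence the variables $(n-j)\{R(X_{j+1})-R(X_j)\}$, $0\le j<n$, are independent and standard exponential.

(ii) *Kolmogorov's bound.* We have $\sup_y|F_n(y)-F(y)|=O_p(n^{-1/2})$. In particular, $\max_j|F(X_j)-j/n|=O_p(n^{-1/2})$.

(iii) *Donsker's theorem* [2]. Let $S(l)=\sum_{j=0}^{l-1}(E_j-1)$, interpolated linearly between integers. As $m\to\infty$, the process $m^{-1/2}S(mt)$ converges in distribution in $C[-c,c]$ to a standard two-sided Wiener process $W$ with $W(0)=0$.

(iv) *Doob's inequality* [4]. The averages $l^{-1}(E_1+\dots+E_l)$ form a reversed martingale, and the $m$th has variance $1/m$. Hence

$$P\Big[\sup_{l\ge m}\big|l^{-1}(E_1+\dots+E_l)-1\big|\ge cm^{-1/2}\Big]\le c^{-2}.$$

(v) *Chernoff's distribution* ([3]; see also [8]). Almost surely $W(t)-t^2$ attains its maximum at a single point $Z$, and $Z$ has density

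$$\psi(t)=\tfrac12\,U_x(t^2,t)\,U_x(t^2,-t).\tag{2.1}$$

Here $U(x,z)$ is the probability that a Wiener process started from $x$ at time $z$ exceeds $t^2$ at some time $t>z$, and $U_x$ is its left derivative in $x$. This function solves $\frac12U_{xx}=-U_z$ for $x<z^2$, equals $1$ for $x\ge z^2$, and tends to $0$ as $x\to-\infty$.

Fact (v) involves only the Wiener process. It serves to identify the limit, as it does in [14].

**3. The MLE in the IFR case.** The normalized spacings are $D_j=(n-j)(X_{j+1}-X_j)$, $0\le j<n$. For $X_l\le y<X_{l+1}$ and $1\le l<n$, the MLE of [6] and [12] is given by

$$\frac1{\hat r_n(y)}=\max_{l<v\le n}\ \min_{s\le u\le l}\ \frac1{v-u}\sum_{j=u}^{v-1}D_j\tag{3.1}$$

with $s=1$. The description by a concave majorant in [14] corresponds to $s=0$, and we allow either value. The estimator is $0$ below $X_1$ and infinite from $X_n$ on.

The inversion of [7] takes the following elementary form.

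**LEMMA 3.1.** *Let $p\le i<q$ be integers, let $y_p,\dots,y_{q-1}$ be real numbers, and let $A(u,v)$ be the average of $y_u,\dots,y_{v-1}$. Then*

$$\max_{i<v\le q}\ \min_{p\le u\le i}A(u,v)=\min_{p\le u\le i}\ \max_{i<v\le q}A(u,v).\tag{3.2}$$

*Given a real number $b$, let $G$ be a function on $\{p,\dots,q\}$ with $G(j+1)-G(j)=y_j-b$, and let $J$ be its largest maximizer. The common value in* (3.2) *is at least $b$ if and only if $J>i$.*

PROOF. The inequality $A(u,v)\ge b$ is equivalent to $G(v)\ge G(u)$. Hence each side of (3.2) is at least $b$ exactly when $\max_{v>i}G(v)\ge\max_{u\le i}G(u)$, that is, when $J>i$. Since $b$ is arbitrary, the two sides are equal. ∎

**4. Some properties of the normalized spacings.** Let $F$ be IFR. Assume that $0<F(\xi)<1$, that $r(\xi)>0$, and that $r'(\xi)$ exists and is not zero. Put

$$\eta=F(\xi),\qquad \beta=\frac{r'(\xi)}{r(\xi)f(\xi)},\qquad m=\big[(2n/|\beta|)^{2/3}\big].\tag{4.1}$$

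We count indices from $k=[n\eta]$. Accordingly, let $p=s-k$, $q=n-k$ and $i=nF_n(\xi)-k$. For $p\le j<q$ define

$$E_j=(n-k-j)\{R(X_{k+j+1})-R(X_{k+j})\},\qquad
\theta_j=r(\xi)\,\frac{X_{k+j+1}-X_{k+j}}{R(X_{k+j+1})-R(X_{k+j})}.\tag{4.2}$$

These variables are well defined almost surely, and their dependence on $n$ is suppressed. By construction,

$$r(\xi)D_{k+j}=\theta_jE_j.\tag{4.3}$$

**LEMMA 4.1.** *The quantities just defined have the following properties.*

(a) *The $E_j$ are independent standard exponential variables.*

(b) *The $\theta_j$ are positive and nonincreasing in $j$.*

(c) *For each $c>0$, $\ \max_{|j|\le cm}\big|m^{1/2}(\theta_j-1)+2j/m\big|\to0$ in probability.*

(d) *$m\to\infty$, $p/m\to-\infty$, $q/m\to\infty$, and $i/m\to0$ in probability.*

PROOF. Part (a) is fact (i). Part (b) holds because $r(\xi)/\theta_j$ is the average of the nondecreasing function $r$ over $[X_{k+j},X_{k+j+1}]$. Part (d) holds because $0<\eta<1$ and $i=O_p(n^{1/2})$.

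For (c), observe that $f=r(1-F)$ is continuous and positive at $\xi$, so that $F'(\xi)=f(\xi)>0$. Thus $F(y)\to\eta$ forces $y\to\xi$, and the definition of $r'(\xi)$ gives

$$r(\xi)/r(y)=1-\beta\{F(y)-\eta\}+o(|F(y)-\eta|)\qquad\text{as }F(y)\to\eta .$$

By (ii), $F(X_{k+j})-\eta=j/n+O_p(n^{-1/2})$ uniformly in $j$. Therefore, uniformly for $|j|\le cm+1$,

$$r(\xi)/r(X_{k+j})=1-\beta j/n+o_p(n^{-1/3}).$$

Since $\theta_j$ lies between $r(\xi)/r(X_{k+j})$ and $r(\xi)/r(X_{k+j+1})$, it has the same expansion. Now (c) follows, because $\beta>0$ and $m^{3/2}\sim2n/\beta$. ∎

**5. Reduction to the maximum of a partial sum process.** In this section we use only properties (a)–(d). Nothing is assumed about the dependence among $(E_j)$, $(\theta_j)$ and $i$.

Fix a real number $x$ and put $b=1+xm^{-1/2}$. For $p\le l\le q$ let

$$G(l)=\sum_{j=0}^{l-1}(\theta_jE_j-b),\qquad S(l)=\sum_{j=0}^{l-1}(E_j-1),$$

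and let $J$ be the largest maximizer of $G$. We first show that $J$ is of order $m$.

**LEMMA 5.1.** *For every integer $c>|x|$,*

$$\limsup_{n\to\infty}P\big[\,|J|\ge(c+1)m\,\big]\le2c^{-2}.$$

PROOF. Put $a=cm$. Consider the averages of $E_a,\dots,E_{v-1}$ for $a+m\le v\le q$, and those of $E_u,\dots,E_{-a-1}$ for $p\le u\le-a-m$. Let $H$ be the event that all of them lie within $cm^{-1/2}$ of $1$. By (iv), $P(H)\ge1-2c^{-2}$.

Suppose that $H$ occurs and $J\ge a+m$. Since $G(J)\ge G(a)$, property (b) gives

$$1+xm^{-1/2}\le\frac1{J-a}\sum_{j=a}^{J-1}\theta_jE_j\le\theta_a(1+cm^{-1/2}).$$

By (c), $\theta_a=1-(2c+o_p(1))m^{-1/2}$, so the right side is $1-(c+o_p(1))m^{-1/2}$. As $x>-c$, the probability of this case tends to zero.

Suppose instead that $H$ occurs and $J\le-a-m$. Since $G(J)\ge G(-a)$, we obtain in the same way

$$1+xm^{-1/2}\ge\frac1{-a-J}\sum_{j=J}^{-a-1}\theta_jE_j\ge\theta_{-a}(1-cm^{-1/2}).$$

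The right side is $1+(c+o_p(1))m^{-1/2}$. As $x<c$, the probability of this case also tends to zero. ∎

Extend $G$ by linear interpolation, and put

$$Q_n(t)=m^{-1/2}G(mt),\qquad Q(t)=W(t)-t^2-xt .$$

**LEMMA 5.2.** *For every positive integer $c$, $Q_n$ converges in distribution to $Q$ in $C[-c,c]$.*

PROOF. For integers $l$ with $|l|\le cm$, write

$$G(l)=S(l)+\sum_{j=0}^{l-1}(\theta_j-b)+\sum_{j=0}^{l-1}(\theta_j-1)(E_j-1).\tag{5.1}$$

By (iii), the first term gives $W$ after rescaling. By (c), the second term satisfies

$$m^{-1/2}\sum_{j=0}^{l-1}(\theta_j-b)=\frac1m\sum_{j=0}^{l-1}\Big(-\frac{2j}m-x\Big)+o_p(1)=-\Big(\frac lm\Big)^2-x\,\frac lm+o_p(1)$$

uniformly in $l$. For $l>0$, summation by parts turns the third term into

$$(\theta_{l-1}-1)S(l)+\sum_{j=1}^{l-1}(\theta_{j-1}-\theta_j)S(j).$$

The differences $\theta_{j-1}-\theta_j$ are nonnegative and add up to $\theta_0-\theta_{l-1}$. Hence, by (c) and (iii), the third term is at most

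$$3\max_{|j|\le cm}|\theta_j-1|\cdot\max_{|j|\le cm}|S(j)|=O_p(m^{-1/2})\,O_p(m^{1/2})=O_p(1)$$

in absolute value. The same bound holds for $l<0$, since $\theta_{-1},\theta_{-2},\dots$ is also monotone. The third term is therefore uniformly negligible after division by $m^{1/2}$, and the lemma follows from Slutsky's theorem. ∎

The two lemmas give the limit law of the max–min average. By (d), the event $p\le i<q$ has probability tending to one. On this event define

$$Y_n=\max_{i<v\le q}\ \min_{p\le u\le i}\ \frac1{v-u}\sum_{j=u}^{v-1}\theta_jE_j,\tag{5.2}$$

and off it put $Y_n=1$.

**THEOREM 5.3.** *If* (a)–(d) *hold, then $m^{1/2}(Y_n-1)$ converges in distribution to $2Z$.*

PROOF. We have $Q(t)=W(t)-(t+x/2)^2+x^2/4$, and $W(\cdot-x/2)-W(-x/2)$ is again a two-sided Wiener process. By (v), $Q$ has almost surely a unique maximizer $T$, which is distributed as $Z-x/2$.

We show that $J/m$ converges in distribution to $T$, by the usual argument for maximizers (compare [10]). Let $K$ be a closed set of real numbers and $c$ a positive integer. Let $\mathcal K$ be the set of functions in $C[-c,c]$ that attain their maximum at some point of $K\cap[-c,c]$. By compactness, $\mathcal K$ is closed. If $J/m\in K$ and $|J|\le cm$, then $Q_n\in\mathcal K$. If $Q\in\mathcal K$ and $|T|\le c$, then $T\in K$. Lemma 5.2 and the portmanteau theorem therefore give

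$$\limsup_{n\to\infty}P[J/m\in K]\le P[T\in K]+P[|T|>c]+\limsup_{n\to\infty}P[|J|>cm].$$

The last two terms tend to zero as $c\to\infty$, the second of them by Lemma 5.1. This proves the convergence of $J/m$.

Finally, $i/m\to0$ in probability and $T$ has a density. Hence, by Lemma 3.1,

$$P[m^{1/2}(Y_n-1)\ge x]=P[(J-i)/m>0]+o(1)\longrightarrow P[T>0]=P[2Z\ge x].$$

Since $x$ was arbitrary, the theorem is proved. ∎

**6. The limit law in the IFR case.** We can now prove Theorem 6.1 of [14].

**THEOREM 6.1.** *Suppose that $F$ is IFR, that $0<F(\xi)<1$ and $r(\xi)>0$, and that $r'(\xi)$ exists and is not zero. Then*

$$n^{1/3}\left\{\frac{r'(\xi)}{2f(\xi)r^4(\xi)}\right\}^{-1/3}\left\{\frac1{\hat r_n(\xi)}-\frac1{r(\xi)}\right\}$$

*converges in distribution to the law with density $\frac12\psi(\frac12x)$, with $\psi$ as in* (2.1).

PROOF. With probability tending to one, $X_1\le\xi<X_n$. In that case (3.1), with $l=k+i$, and (4.3) give $r(\xi)/\hat r_n(\xi)=Y_n$. By Lemma 4.1 and Theorem 5.3,

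$$m^{1/2}r(\xi)\left\{\frac1{\hat r_n(\xi)}-\frac1{r(\xi)}\right\}$$

converges in distribution to $2Z$, whose density is $\frac12\psi(\frac12x)$. By (4.1),

$$m^{1/2}r(\xi)\sim\Big(\frac{2n}{|\beta|}\Big)^{1/3}r(\xi)=n^{1/3}\left\{\frac{|r'(\xi)|}{2f(\xi)r^4(\xi)}\right\}^{-1/3}.\tag{6.1}$$

Since $r'(\xi)>0$, this is the stated normalization. ∎

**7. The limit law in the DFR case.** Let $F$ be DFR, with the origin placed at the lower end of its support. For $X_l<y\le X_{l+1}$ and $s\le l<n$, the MLE of [12] is given by

$$\frac1{\hat r_n(y)}=\min_{l<v\le n}\ \max_{s\le u\le l}\ \frac1{v-u}\sum_{j=u}^{v-1}D_j.\tag{7.1}$$

Here $s=0$ if the lower end is known, and $s=1$ if it is estimated by $X_1$. Reversing the order of the spacings gives Theorem 7.1 of [14].

**THEOREM 7.1.** *Suppose that $F$ is DFR, that $0<F(\xi)<1$ and $r(\xi)>0$, and that $r'(\xi)$ exists and is not zero. Then*

$$n^{1/3}\left\{\frac{-r'(\xi)}{2f(\xi)r^4(\xi)}\right\}^{-1/3}\left\{\frac1{\hat r_n(\xi)}-\frac1{r(\xi)}\right\}$$

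*converges in distribution to the law with density $\frac12\psi(\frac12x)$, with $\psi$ as in* (2.1).

PROOF. Keep the definitions of Section 4. Now $r$ is nonincreasing and $\beta<0$. The proof of Lemma 4.1 gives (a) and (d) as before. It also shows that $\theta_j$ is positive and nondecreasing, and that $m^{1/2}(\theta_j-1)=2j/m+o_p(1)$ uniformly for $|j|\le cm$. Thus (a)–(d) hold for the reversed system

$$\theta_j^*=\theta_{-j},\qquad E_j^*=E_{-j},\qquad p^*=1-q,\qquad q^*=1-p,\qquad i^*=-i .$$

Let $Y_n^*$ be the quantity (5.2) for this system.

With probability tending to one, $X_1<\xi<X_n$ and no observation equals $\xi$, so that (7.1) applies with $l=k+i$. Reversal takes the block of indices $u\le j<v$ to the block $u^*\le j<v^*$, where $u^*=1-v$ and $v^*=1-u$. Hence (7.1), (4.3) and (3.2) give

$$\frac{r(\xi)}{\hat r_n(\xi)}=\min_{p^*\le u^*\le i^*}\ \max_{i^*<v^*\le q^*}\ \frac1{v^*-u^*}\sum_{j=u^*}^{v^*-1}\theta_j^*E_j^*=Y_n^* .$$

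The result follows from Theorem 5.3 and (6.1). ∎
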